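# A Simpler Proof of the $O(n\log n)$ Bound for Vector Merging in Knapsack Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector merging problem asks for the $(\min,+)$ convolution of an arbitrary vector of length $n$ with the partial sums of a nondecreasing vector. Kellerer and Pferschy solved it with $O(n\log n)$ unit-cost operations. A short proof of this bound is given by means of a different algorithm. Every index performs one binary search in a plain array and overwrites the entries it beats, and every output value is obtained from $O(\log n)$ fixed positions of that array. Correctness follows from the first binary digit in which two numbers differ, and the running time is read off two nested loops. Neither recursion nor amortization is needed.

**Keywords:** dynamic programming, knapsack problem, $(\min,+)$ convolution, binary search

## 1. Introduction

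An instance of the *0–1 knapsack problem* (KP) consists of items with positive integer profits $p_i$ and weights $w_i$, together with a positive integer capacity $c$. The task is to find

$$\text{(KP)}\qquad \max\Big\{\sum_i p_ix_i \;\Big|\; \sum_i w_ix_i\le c,\ x_i\in\{0,1\}\Big\}.$$

Kellerer and Pferschy (2004) showed that dynamic programming can treat all items of equal profit together by solving a vector merging problem, which is defined below. Their main result (their Theorem 2) is an $O(n\log n)$ algorithm for this problem. It serves as a subroutine in the fully polynomial time approximation scheme (*FPTAS*) of Kellerer and Pferschy (1999). In this note we prove the same bound, in full generality, with a simpler algorithm and analysis.

Table 1 lists the known approaches. All of them start from the same elementary exchange inequality and differ in what must be proved afterwards.

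*Table 1.* Methods for vector merging.

| Method | Time | Correctness argument | Time analysis |
|---|---|---|---|
| Kellerer and Pferschy (2004) | $O(n\log n)$ | invariant for a list of intervals | amortized deletions |
| SMAWK (Aggarwal et al., 1987) | $O(n)$ | stack invariant and recursion | amortization and a recurrence |
| Divide and conquer (see Aggarwal et al., 1987) | $O(n\log n)$ | monotone minimizers and recursion | summing overlapping ranges by level |
| Li-Chao tree (Li, 2026) | $O(n\log n)$ | invariant under rerouting of displaced entries | immediate |
| This note | $O(n\log n)$ | one entry is written and stays | immediate |

The interval method is related to those of Hirschberg and Larmore (1987) and Galil and Giancarlo (1989). The SMAWK algorithm is faster than ours and is the usual tool in later work on (KP), e.g. Axiotis and Tzamos (2019) and Vaughn (2026), but its proof is longer.

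The shortest earlier proof known to us is by divide and conquer. One shows that the minimizers are monotone, finds the middle one by a scan and recurses on both sides. An induction shows that the ranges passed down contain the required minimizers. Since a single scan may be long, a separate count is needed for each level of the recursion. Our proof uses none of these steps.

Our algorithm is closest to the Li-Chao tree, which dates from 2012 and is described in Li (2026). From it we take the idea of keeping one candidate at each midpoint of a binary search and answering a query from the candidates along a search path. In that tree a displaced candidate is routed further down, and the proof has to follow the resulting chains of displacements. The point of this note is that a displaced candidate can simply be overwritten if the indices arrive in increasing order and the new index continues its own search. We are not aware of an earlier description of this variant. The positions read by a query are those of a prefix query in Fenwick (1994).

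Section 2 contains the complete proof, and Section 3 gives the application to (KP).

**Problem VM.** The input consists of real numbers $A[1],\dots,A[n]$ and $B[0]\le B[1]\le\dots\le B[n-1]$. Writing

$$F(k,i):=A[i]+B[0]+B[1]+\dots+B[k-i]\qquad\text{for } i\le k,$$

compute $C[k]:=\min\{F(k,i)\mid i=1,\dots,k\}$ for $k=1,\dots,n$.

The original formulation also assumes $B[0]\ge0$, which we do not need. Additions, comparisons and index operations take unit time, and logarithms in time bounds are taken to be at least 1.

## 2. Simplified dynamic programming for VM

The definition of $C[k]$ offers $k$ candidates $i$, and trying all of them takes quadratic time in total. We will reduce their number to $O(\log n)$ for every $k$.

Let $H$ be the largest power of two with $H\le n$. We repeat the last entry of $B$ so that $F(m,i)$ is defined for all $i\le n$ and $i\le m<2H$. Once the partial sums of $B$ are stored, each value of $F$ is available in constant time. The order of $B$ is used only in the following exchange inequality.

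**Observation 1.** *Let $k\le n$, and let $\ell$ be the largest index in $\{1,\dots,k\}$ minimizing $F(k,\cdot)$. Then*

$$F(m,\ell)\le F(m,i)\qquad\text{for } i\le \ell \text{ and } k\le m<2H, \tag{1}$$

$$F(m,\ell)< F(m,i)\qquad\text{for } \ell<i\le m\le k. \tag{2}$$

**Proof:** For $m=k$ both statements hold by the choice of $\ell$. They carry over to the other values of $m$ because for $i<j\le m$ the difference

$$F(m,i)-F(m,j)=A[i]-A[j]+B[m-j+1]+\dots+B[m-i]$$

is nondecreasing in $m$, term by term. □

Algorithm **VM-overwrite** in figure 1 keeps an array $T$ of indices. Each index $i$ performs a binary search in $T$. If it is at least as good as the entry it meets, it overwrites that entry and goes left. Otherwise it goes right.

```
T[m] := 1 for m = 1, ..., 2H-1
for i := 1 to n do
    x := 0
    for h := H, H/2, ..., 1 do
        m := x + h
        if m ≥ i and F(m,i) ≤ F(m,T[m]) then T[m] := i else x := m
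    C[i] := min { F(i, T[h⌊i/h⌋]) | h = 1, 2, 4, ... and h ≤ i }
```

*Figure 1.* Algorithm **VM-overwrite**.

During iteration $i$ every entry satisfies $T[m]\le\min\{m,i\}$. Hence all values of $F$ used are defined, and the last line takes a minimum over admissible candidates. To prove correctness, fix $k$ and let $\ell$ be as in Observation 1. It suffices to show that $\ell$ is among the entries read for $C[k]$.

*The index $\ell$ is written.* The inner loop of iteration $\ell$ fixes the binary digits of $x$ from the top down, and the digit of value $h$ is 0 exactly if the test in step $h$ succeeds. By (1) every test with $m\ge k$ succeeds, so the final value of $x$ is less than $k$. Let $h$ be the value of the highest digit in which this $x$ and $k$ differ. That digit is 1 in $k$ and 0 in $x$. Therefore step $h$ tested the position $m=h\lfloor k/h\rfloor$, succeeded, and set $T[m]:=\ell$.

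*The index $\ell$ stays.* Since $m\le k$, inequality (2) shows that no index $i>\ell$ passes the test at $m$. Thus $T[m]=\ell$ when this position is read in iteration $k\ge\ell$.

Each iteration performs $\log_2H+1$ tests and takes a minimum of at most as many values. This proves

**Theorem 2.** *For arbitrary $A$ and nondecreasing $B$, algorithm* **VM-overwrite** *solves VM in $O(n\log n)$ time and $O(n)$ space.*

The algorithm also yields the monotone vector *origin* of minimizers computed by Kellerer and Pferschy. If ties in the last line go to the largest entry of $T$, it selects $\mathit{origin}[k]=\ell$, and (1) with $m=k+1$ gives $\mathit{origin}[k]\le\mathit{origin}[k+1]$. Moreover, $A$ need not be known in advance. After $O(n)$ preprocessing, $C[k]$ is produced within $O(\log n)$ worst-case time of reading $A[k]$.

The proof is short because $T$ is never required to be up to date. For example, $A=(0,0,4,9,9)$ and $B=(0,1,2,3,4)$ lead to $T[5]=3$, although the only minimizer for $k=5$ is $\ell=2$. This index is found in $T[4]$, which is also read for $C[5]$.

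## 3. Simplified dynamic programming for the *FPTAS* of (KP)

For completeness we give the reduction of Kellerer and Pferschy (2004) from dynamic programming by profits to VM. We replace their infinite entries by $c+1$, so that Theorem 2 applies as stated.

Let $P$ be an integer upper bound on the optimal value. We may assume that all weights are at most $c$, and hence all profits are at most $P$. Suppose there are $D$ different profit values, each at least $q\ge1$, and that the items are grouped by profit and sorted by weight within each group.

For $p=0,\dots,P$ let $z(p)$ be the least weight of a subset of the items processed so far with profit exactly $p$. If no such subset has weight at most $c$, let $z(p)=c+1$. Initially $z(0)=0$ and all other entries are $c+1$. At the end, the optimal value is the largest $p$ with $z(p)\le c$.

Consider the next group, with profit $t$ and weights $v_1\le\dots\le v_s$. A subset using $d$ of these items may as well use the $d$ lightest. The updated function is therefore

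$$z'(p)=\min\{z(p-dt)+v_1+\dots+v_d \mid 0\le d\le p/t\}. \tag{3}$$

Here we put $v_d:=c+1$ for $d>s$. The terms with $d>s$ do not affect the minimum, since they are at least $c+1\ge z(p)$.

For each residue $r=0,\dots,t-1$ take the instance of VM of length $\lfloor (P-r)/t\rfloor+1$ given by

$$A[k]:=z(r+(k-1)t),\qquad B[0]:=0,\qquad B[d]:=v_d\quad(d\ge1).$$

Then $B$ is nondecreasing, and (3) says that $C[k]=z'(r+(k-1)t)$. The lengths of these instances sum to $P+1$, and each is at most $1+P/q$. Applying Theorem 2 for every group gives

**Corollary 3.** *For items grouped and sorted as above, with $D$ different profit values that are all at least $q$, the values $z(0),\dots,z(P)$ can be computed in $O(DP\log(1+P/q))$ time and $O(P)$ additional space.*

The *FPTAS* applies dynamic programming only to large items. Their scaled profits are multiples of $UB\varepsilon^2$ and of size $\Omega(UB\varepsilon)$, where $UB$ is the scheme's upper bound on the optimum and $\varepsilon$ is the accuracy. For a subproblem with profit bound $P'$ we measure profits in units of $UB\varepsilon^2$, so that $P=\lfloor P'/(UB\varepsilon^2)\rfloor$ and $q=\Omega(1/\varepsilon)$. Corollary 3 then gives the time bound

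$$O\Big(D\cdot\frac{P'}{UB\varepsilon^2}\cdot\log\frac{P'}{UB\varepsilon}\Big),$$

which is the requirement stated in Section 3 of Kellerer and Pferschy (2004).

The scaling and the recursive reconstruction of the solution set are those of Kellerer and Pferschy (1999) and are not proved again here. With **VM-overwrite** as its subroutine, the scheme keeps its running time of

$$O\big(n\min\{\log n,\log(1/\varepsilon)\}+1/\varepsilon^2\,\log(1/\varepsilon)\min\{n,\,1/\varepsilon\,\log(1/\varepsilon)\}\big)$$

and its space bound of $O(n+1/\varepsilon^2)$, where $n$ now denotes the number of items.
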